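# Equity Promotion in Online Resource Allocation: Better Ratios for Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a non-profit should ration limited supplies among requesters who arrive by Poisson processes, so that each protected group is served in proportion to a target. When every supplier has capacity at least $b$, Xu and Xu (2022) obtained the competitive ratio $1-e^{-b}b^b/b!\approx1-0.399/\sqrt b$. Later work raised this to $\alpha\approx0.70042$ for $b=1$. We improve the best known ratio for every $b\ge1$. An adaptive sampling policy achieves $0.76$ for $b=2$, $0.81$ for $b=3$, and $1-0.19/\sqrt b$ for all large $b$, while no policy achieves $1-0.167/\sqrt b$ for large $b$. For $b=1$, we exceed $\alpha$ by a small absolute constant.

## 1 Introduction

An agency that distributes vaccines or emergency aid must answer each request before it knows who will come later. Xu and Xu (2022) modeled the resulting equity problem as *Equity Promotion in Online Resource Allocation* (EPORA). Their policy samples from a fixed LP solution and does not react when a supplier starts to run low. We ask how much an adaptive policy can gain. The model has three parts.

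**Graph.** A bipartite graph $(I,J,E)$ joins supply agents $i\in I$ to the demand types $j\in J$ they can serve. Agent $i$ has integer capacity $b_i\ge1$, and $\underline b=\min_i b_i$. A collection $\mathcal G$ of possibly overlapping groups $g\subseteq J$ is given.

**Arrival process.** Each type $j$ arrives on $[0,1]$ by an independent Poisson process of known rate $\lambda_j>0$. Each arrival is immediately and irrevocably rejected or assigned to a neighbor with capacity left. Write $\boldsymbol\lambda=(\lambda_j)$ and $\lambda=\sum_j\lambda_j$.

**Equity metric.** Group $g$ has a target $\mu_g\in(0,1)$. Let $X_j$ count the served arrivals of type $j$. We maximize the absolute-serving ratio
$$\min_{g\in\mathcal G}\frac{\sum_{j\in g}\mathbb E[X_j]}{\lambda\mu_g}.$$

**Other related works.** The main theorem of Xu and Xu gives the ratio $g(1,\underline b)$, where $g(1,b)=1-e^{-b}b^b/b!$. By a separation argument, guarantees for edge-weighted online stochastic matching also apply to EPORA. There, Yan (2025) obtained $0.662$.

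Dütting, Feldman and Molina (2026) settled the unweighted problem by following the posterior mean of an offline solution with random capacities. Using their offline identity, Afshinmehr and Ashuri (2026) obtained $0.7002$ for edge weights, and Feldman and Molina (2026) obtained $\alpha\approx0.70042$. The latter also give an upper bound of about $0.70131$, even with weights only on arriving vertices.

These weighted guarantees are all below $g(1,2)\approx0.729$. To our knowledge, $g(1,\underline b)$ has remained the best ratio on general graphs for every $\underline b\ge2$. For a single supply agent, see Jiang, Ma and Zhang (2022).

### 1.1 Preliminaries and main contributions

**Competitive ratio.** Let OPT be the value of the best clairvoyant policy, which sees all arrivals in advance. A policy has competitive ratio $\rho$ if its value is always at least $\rho\cdot\mathrm{OPT}$.

**The offline identity.** Let $P(a,z)$ be the set of flows $y\ge0$ on $E$ with $\sum_i y_{ij}\le a_j$ and $y_i:=\sum_jy_{ij}\le z_i$. For edge weights $w\ge0$, put $M_w(a,z)=\max\{w\cdot y:y\in P(a,z)\}$. Write $M$ when all weights are one. Let $\mathbf A$ be the vector of arrival counts, and let $Z$ have independent coordinates $Z_i\sim\mathrm{Gamma}(b_i,1)$. Then
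$$\mathbb E\,M_w(\mathbf A,(b_i))=\mathbb E\,M_w(\boldsymbol\lambda,Z).\tag{1}$$
For unit capacities this is Theorem H.1 of Dütting, Feldman and Molina (2026). The general case follows by splitting agent $i$ into $b_i$ unit copies.

**Main contributions.** Fix $b\ge1$. Define $Q$ by $\Pr[\mathrm{Gamma}(b,1)>Q(u)]=u$, and put $\Lambda(u)=\int_0^uQ$. On $[0,1]$ this function is increasing and concave, with $\Lambda(1)=b$. Extend it by constants outside $[0,1]$. Let $u_0\equiv0$ and, for $1\le k\le b$, let
$$u_k'=-u_b\big[\Lambda(u_k/u_b)-\Lambda(u_{k-1}/u_b)\big],\qquad u_k(0)=1.\tag{2}$$
Set $\gamma_b=\int_0^1u_b(t)\,dt$. Lemma 1 and Theorem 3 below are proved in the appendix.

**Lemma 1.**

- (P1) $\gamma_2\ge0.76$ and $\gamma_3\ge0.81$.
- (P2) $\gamma_b\ge1-\frac1{4\sqrt b}-\frac1{4b}$ for every $b\ge2$.
- (P3) $\gamma_b\ge1-(\sigma_*+o(1))/\sqrt{2\pi b}$ as $b\to\infty$, where $\sigma_*\in(0,0.474)$ solves $-\sigma-\frac12\ln(1-2\sigma)=1$.

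Our first result more than halves the loss for large capacities.

**Theorem 1.** *An LP-based sampling policy, Q-SAMP, has competitive ratio at least $\min_i\gamma_{b_i}$. This exceeds $g(1,\underline b)$ whenever $\underline b\ge2$. It is at least $1-0.19/\sqrt{\underline b}$ for all sufficiently large $\underline b$.*

Our second result covers $\underline b=1$. The exact definition of $\alpha$ is recalled in Section 3.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that EPORA admits a policy with competitive ratio $\alpha+\varepsilon_0$.*

**Remarks.** The constant $\varepsilon_0$ is tiny, and we do not evaluate it. Its purpose is to show that $\alpha$ is not optimal. The proof also applies to matching with weights on arriving vertices. Theorem 1 holds edge by edge, so it applies to arbitrary edge weights.

| $\underline b$ | 1 | 2 | 3 | 10 | 100 | large |
|---|---|---|---|---|---|---|
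| Previous best | $\alpha$ | 0.729 | 0.776 | 0.875 | 0.960 | $1-0.399/\sqrt{\underline b}$ |
| This paper | $\alpha+\varepsilon_0$ | 0.76 | 0.81 | 0.895 | 0.972 | $1-0.19/\sqrt{\underline b}$ |

Finally, the constant $0.19$ is close to the best possible.

**Theorem 3.** *For all sufficiently large $b$, no policy has competitive ratio $1-0.167/\sqrt b$ on instances with all capacities equal to $b$. This holds even when each group is a single type.*

## 2 An LP-based policy for general capacities

Our benchmark LP chooses a measurable rule $y(\cdot)$ that gives a flow for each capacity vector:
$$\max\ s\quad\text{s.t.}\quad y(z)\in P(\boldsymbol\lambda,z)\ \ \forall z,\qquad\sum_{j\in g}\sum_i\mathbb E[y_{ij}(Z)]\ge s\lambda\mu_g\ \ \forall g\in\mathcal G.\tag{3}$$

**Lemma 2.** *The optimal value $s^*$ of LP (3) is attained, and $\mathrm{OPT}\le s^*$.*

*Proof.* Feasible rules form a closed, bounded, convex subset of $L^2$, which is weakly compact. Their means $\mathbb E[y(Z)]$ therefore form a compact convex set $K$, which is downward closed in $\mathbb R_+^E$. Its support function at $w\ge0$ is $\mathbb E\,M_w(\boldsymbol\lambda,Z)$.

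Let $x$ be the vector of expected edge counts of a clairvoyant policy. Then $w\cdot x\le\mathbb E\,M_w(\mathbf A,(b_i))$ for all $w\ge0$. By (1) and separation, $x\in K$. ∎

For $0\le n<b$, let $r_n(t)$ be the average of $\Lambda'$ between $u_n(t)/u_b(t)$ and $u_{n+1}(t)/u_b(t)$. If the endpoints coincide, use the value there.

**Lemma 3.** *System (2) has a unique solution on $[0,1]$, and the rates $r_n$ are bounded. Let $N(t)$ be the birth chain on $\{0,\dots,b\}$ with these rates, started at $0$. Then $\Pr[N(t)<k]=u_k(t)>0$ for $1\le k\le b$.*

*Proof.* The system is locally Lipschitz while $u_1,\dots,u_b>0$. During that time the $r_n$ are continuous and nonnegative, and $p_n=u_{n+1}-u_n$ satisfies
$$p_n'=r_{n-1}p_{n-1}-r_np_n,$$
with no first term when $n=0$. These are the chain's forward equations. Hence $u_k=\Pr[N<k]$ and $u_1\le\dots\le u_b\le1$.

Concavity gives $u_1'\ge-\Lambda(u_1)$. Since $\mathbb E\,e^{\mathrm{Gamma}(b,1)/2}=2^b$, Markov's inequality gives $Q(u)\le2b+2\ln(1/u)$. Thus
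$$(\ln(1/u_1))'\le2b+2+2\ln(1/u_1).$$
So $u_1$ stays bounded away from zero, and the solution extends to $[0,1]$ with bounded rates. ∎

The policy keeps a counter $N_i$ of the units of agent $i$ that have been used or discarded. A *draw* at time $t$ is a fresh vector $\hat Z$ with independent coordinates $\hat Z_i=Q(U_i)$. Here $Q$ and the $u_k$ are those for $b=b_i$, and:

- if $N_i=n<b_i$, then $U_i$ is uniform on $[u_n(t)/u_{b_i}(t),\,u_{n+1}(t)/u_{b_i}(t)]$;
- if $N_i=b_i$, then $U_i$ is uniform on $[0,1]$.

Among agents with capacity left, lighter use leads to a higher quantile. Discarding units to keep agents independent follows Feldman and Molina (2026).

> **Algorithm 1: Quantile sampling (Q-SAMP).**
>
> **Offline phase.** Let $y(\cdot)$ solve LP (3). Set all $N_i=0$.
>
> **Online phase.**
> 1. When type $j$ arrives, make a draw and sample $i$ with probability $y_{ij}(\hat Z)/\lambda_j$. If an agent with $N_i<b_i$ is sampled, assign the arrival to it and increment $N_i$. Otherwise reject.
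> 2. Each agent with $N_i<b_i$ also discards a unit, incrementing $N_i$, at rate $\mathbb E[\hat Z_i-y_i(\hat Z)\mid N]$.

Both steps are valid because $y(\hat Z)\in P(\boldsymbol\lambda,\hat Z)$.

*Proof of the main Theorem 1.* In any state with $N_i=n<b_i$, assignments and discards together increment $N_i$ at rate $\mathbb E[\hat Z_i\mid N]=r_n(t)$. This rate does not depend on the other counters, and no two counters jump together. The counters are therefore independent chains with the laws given by Lemma 3.

Fix $t$. Given $N_i<b_i$, state $n$ has probability $(u_{n+1}-u_n)/u_{b_i}$, which is the length of its interval. So $U_i$ is uniform on $[0,1]$ given $N_i<b_i$. It is also uniform given $N_i=b_i$. The pairs $(N_i,U_i)$ are independent across agents. Consequently, $\hat Z$ has the law of $Z$ and is independent of the event $\{N_i<b_i\}$.

The number $X_{ij}$ of assignments along $(i,j)$ thus satisfies
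$$\mathbb E[X_{ij}]=\int_0^1\Pr[N_i(t)<b_i]\,\mathbb E[y_{ij}(Z)]\,dt=\gamma_{b_i}\mathbb E[y_{ij}(Z)].$$
Summing over each group and applying Lemma 2 gives the ratio.

For $\underline b=2,3$, Lemma 1 bounds the ratio below by $0.76>g(1,2)$ and $0.81>g(1,3)$, respectively. For $\underline b=b\ge4$, it bounds the loss by $0.375/\sqrt b$, whereas Stirling's formula gives
$$1-g(1,b)\ge \frac{e^{-1/(12b)}}{\sqrt{2\pi b}}>\frac{0.39}{\sqrt b}.$$
The last claim follows from (P3), since $0.474/\sqrt{2\pi}<0.19$. ∎

**Remark on computation.** LP (3) can be approximated by multiplicative weights over the groups. Given a distribution $\pi$ on $\mathcal G$, take the maximum-weight flow rule for type weights $\sum_{g\ni j}\pi_g/(\lambda\mu_g)$. Its expected weighted payoff is at least $s^*$. Update $\pi$ using the group payoffs on a fresh sample of $Z$, which lie in $[0,1/\mu_{\min}]$.

By the standard regret bound and Azuma's inequality, the average rule after $O(\log(2|\mathcal G|/\delta)/(\epsilon\mu_{\min})^2)$ rounds has value at least $s^*-\epsilon$ with probability $1-\delta$.

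## 3 An improved policy for unit capacities

Split all agents into unit copies, so that $Z_i\sim\mathrm{Exp}(1)$. In this section $t$ denotes time *remaining*.

We use the policy and integral equation of Feldman and Molina (2026), but replace their constant service target by a perturbed one. The perturbation raises availability, at a cost to agents with intermediate offline loads. Lemma 6 shows that such agents always create enough surplus to pay this cost.

**Availability curves.** For measurable $c:(0,1]\to[0.6,0.75]$ and $S:[0,1]\to[\frac14,1]$, put
$$Y_q(t)=\int_0^t\min(1,S(r)/q)\,dr,\qquad(\mathcal T_cS)(t)=1-\int_0^1(c(q)-Y_q(t))^+\,dq.$$
The operator $\mathcal T_c$ is monotone, and $s\mapsto\min(1,s/q)$ is $4$-Lipschitz on $[\frac14,1]$. Picard iteration therefore converges from any start to a unique fixed point $S_c$. By Gronwall's inequality, $S_c$ is continuous in $c$ in the uniform norm.

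The constant $\alpha\approx0.70042$ is defined by $\int_0^1S_\alpha=\alpha$, with $c\equiv\alpha$.

Every fixed point satisfies $S_c(t)\le0.4+t$. Integrating over $[0,\frac12]$ shows that
$$Y_q(t)-Y_{q'}(t)\ge(q'-q)/8\qquad(t\ge\tfrac12,\ \ 0.9\le q\le q'\le1).\tag{4}$$

Fix $\ell=10^{-3}$. Let $K_+$ and $K_-$ be the left and right thirds of $[e^{-\ell/2},e^{-\ell/4}]$. We take
$$c=\alpha+\varepsilon+\eta(\mathbf 1_{K_+}-\mathbf 1_{K_-}),\qquad S=S_c,$$
and define
$$\theta_t=-\ln S(t),\qquad L_t=\{s\ge0:Y_{e^{-s}}(t)<c(e^{-s})\}.$$

**Lemma 4.** *There is an interval $T\subset(\frac12,1)$ of positive length such that, for every sufficiently small $\eta>0$, some $\varepsilon>0$ gives the following.*

- (C1) $Y_q(1)\ge c(q)$ for every $q$. In particular, $S(1)=1$.
- (C2) For $t\in T$, we have $[0,\ell]\subseteq L_t\subseteq[0,2\ell]$ and $\theta_t\le\ell/64$.
- (C3) For $t\le\frac12$, we have $L_t=[0,\infty)$ and $0.1\le\theta_t\le2$.

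*Proof.* (C3) follows from $Y_q(t)\le t$ and $\frac14\le S(t)\le0.9$.

For (C2), start with $c\equiv\alpha$ and put $q_*=e^{-3\ell/2}$. Since $Y_1(1)=\alpha$, (4) gives a time $t_*\in(\frac12,1)$ with $Y_{q_*}(t_*)=\alpha$. It also gives
$$Y_{e^{-\ell}}(t_*)<\alpha<Y_{e^{-2\ell}}(t_*).$$
As $Y_q\ge q_*Y_{q_*}$, we have $1-S(t_*)\le(1-q_*)^2<3\ell^2$, so $\theta_{t_*}<\ell/64$. These strict inequalities persist for $t$ near $t_*$ and $c$ uniformly near $\alpha$. Monotonicity of $Y_q$ in $q$ gives (C2).

For (C1), first set $\varepsilon=0$. Pair each $q\in K_+$ with its translate $q'\in K_-$, and assume $\eta\le(q'-q)/16$. Using the curve $S_\alpha$, put $d=\alpha-Y_q(t)$ and $d'=\alpha-Y_{q'}(t)$. We claim that
$$(d+\eta)^++(d'-\eta)^+\le d^++(d')^+.$$
For $t\le\frac12$, equality holds because $d,d'\ge0.1$. For $t\ge\frac12$, (4) gives $d'-d\ge2\eta$, and the claim follows by convexity. Moreover, $d+d'$ changes sign on $(\frac12,1)$, and the inequality is strict near its zero.

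Thus $\mathcal T_cS_\alpha\ge S_\alpha$, with a strictly larger integral. Monotone iteration gives $\int S_c>\alpha$. By continuity, $\int S_c\ge\alpha+\varepsilon$ still holds after adding a sufficiently small $\varepsilon>0$ to $c$. Finally, $Y_q(1)\ge\int S_c$ for every $q$, and (4) supplies an additional $2\eta$ on $K_+$. ∎

**The policy.** Let $m_t(z)$ be the length of $L_t\cap[0,z]$. Differentiating the fixed-point equation gives $S'(t)=\int_{L_t}\min(e^{-s},S(t))\,ds$ almost everywhere. Hence
$$\rho_t:=\mathbb E[m_t(Z_i)\mid Z_i>\theta_t]=S'(t)/S(t)\quad\text{a.e.}\tag{5}$$

Given type weights $w_j\ge0$ and the available set $D$, compute a maximum-weight flow $y\in P(\boldsymbol\lambda,\rho_t\mathbf 1_D)$. Assign an arrival of type $j$ to $i$ with probability $y_{ij}/\lambda_j$. Discard each $i\in D$ at rate $\rho_t-y_i$.

Every available agent leaves at rate $\rho_t$, so agents are available independently with probability $S(t)$. Thus $D$ has the law of $D_t=\{i:Z_i>\theta_t\}$. The expected reward is
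$$\int_0^1\mathbb E\,M_w(\boldsymbol\lambda,\rho_t\mathbf 1_{D_t})\,dt.\tag{6}$$

**An offline flow.** We first analyze unit weights. Let $f(z)$ be the unique maximum flow in $P(\boldsymbol\lambda,z)$ that minimizes $\sum f_{ij}^2$. Call $i$ *saturated* if $f_i=z_i$. The next proof adapts the cycle argument in Lemma 3.1 of Feldman and Molina (2026).

**Lemma 5.**

- (F1) Raising $z_i$ decreases no $f_{ij}$ and increases no $f_k$ with $k\ne i$.
- (F2) There is a nonincreasing function $R_i(z_{-i})$ with $f_i=\min(z_i,R_i)$. The whole flow is constant in $z_i$ on $[R_i,\infty)$.
- (F3) Any two unsaturated neighbors of $j$ receive equal flow from $j$.

*Proof.* View flows as circulations through a source, the types, the agents and a sink. Let $f'$ be the optimum after raising $z_i$. Decompose $f'-f$ into simple cycles that agree with it in sign.

Suppose a cycle $C$ does not increase the arc from $i$ to the sink. A small multiple of $C$ can then be added to $f$ and subtracted from $f'$. Optimality forces $C$ to preserve the flow value. It then forces $\langle f,C\rangle\ge0\ge\langle f',C\rangle$, with inner products over $E$. This contradicts sign agreement. So every cycle enters $i$ from a type and leaves it for the sink, which proves (F1).

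Let $R_i$ be the load of $i$ in the optimum with its capacity constraint deleted. That flow remains optimal for $z_i\ge R_i$. For $z_i<R_i$, convexity and uniqueness force the constraint to bind. Monotonicity of $R_i$ follows from (F1). This proves (F2).

If (F3) failed, shifting flow between the two neighbors would reduce the sum of squares. ∎

Write $f=f(Z)$. Define the thinned flow
$$\tilde f^t_{ij}=\mathbf 1\{i\in D_t\}\,f_{ij}\,m_t(f_i)/f_i,$$
which is zero if $f_i=0$. Let $d_j^t=\lambda_j-\sum_i\tilde f^t_{ij}\ge0$ be the demand it leaves unserved.

By max-flow min-cut, we can choose $U_t\subseteq D_t$, depending only on $t$ and $D_t$, such that
$$M(\boldsymbol\lambda,\rho_t\mathbf 1_{D_t})=\rho_t|U_t|+\sum_{j\in J_t}\lambda_j.$$
Here $J_t$ is the set of types adjacent to $D_t\setminus U_t$. Put
$$\xi_i^t=\mathbb E[m_t(Z_i)-m_t(f_i);\,i\in U_t],\qquad\zeta_j^t=\mathbb E[d_j^t;\,j\in J_t],\qquad\Sigma_t=\sum_i\xi_i^t+\sum_j\zeta_j^t.$$
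All these terms are nonnegative. Every edge carrying thinned flow has an endpoint in $U_t$ or $J_t$. Conditioning on $D_t$ and using (5) therefore gives
$$\mathbb E\,M(\boldsymbol\lambda,\rho_t\mathbf 1_{D_t})\ge\mathbb E\sum_{ij}\tilde f^t_{ij}+\Sigma_t.\tag{7}$$

**Lemma 6.** *Let $\Pi=\sum_i\Pr[\ell/4\le R_i\le\ell/2]$. There is an absolute $\kappa>0$, independent of the instance and of $\eta,\varepsilon$, such that $\Sigma_{t_1}+\Sigma_{t_2}\ge\kappa\Pi$ whenever $t_1\in T$ and $t_2\le\frac12$.*

*Proof.* The symbol $\lesssim$ hides constants that depend only on the fixed number $\ell$. Put $\xi_i=\xi_i^{t_1}+\xi_i^{t_2}$ and $\zeta_j=\zeta_j^{t_1}+\zeta_j^{t_2}$. Fix an edge $(i,j)$, and let
$$\mathcal E=\{R_i\le\ell/2\},\qquad e_{ij}=\zeta_j+\lambda_j\xi_i.$$

Let $t\in\{t_1,t_2\}$. Given $Z_{-i}$, the event $\{i\in U_t\}$ is either empty or equal to $\{Z_i>\theta_t\}$. On $\mathcal E\cap\{Z_i\ge\ell\}$ we have $m_t(Z_i)-m_t(f_i)\ge\ell/2$. Hence $\Pr[\mathcal E,\,i\in U_t]\lesssim\xi_i$. Since $i\in D_t\setminus U_t$ implies $j\in J_t$,
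$$\mathbb E[d_j^t;\,\mathcal E,\,i\in D_t]\lesssim e_{ij}.\tag{8}$$

Let $v_j=\lambda_j-\sum_{k:f_k\le4\ell}f_{kj}$. By (C2), thinning at $t_1$ removes at least half the flow into any agent with load above $4\ell$. So $v_j\le2d_j^{t_1}$.

*Step 1: large $Z_i$.* Let
$$\mathcal H=\mathcal E\cap\{Z_i>2\}=\{Z_i>2,\ f_i\le\ell/2\}.$$
On this event $i$ belongs to both $D_{t_1}$ and $D_{t_2}$.

Fix $k\ne i$ and $Z_{-k}$. By (F2), the quantity $f_{kj}\mathbf 1\{\mathcal H,\,f_k\le4\ell\}$ is constant over $Z_k>4\ell$. Thus
$$\mathbb E[f_{kj};\,\mathcal H,\,f_k\le4\ell]\lesssim\mathbb E[f_{kj};\,\mathcal H,\,Z_k\le0.1].$$
By (C3), agents with $Z_k\le0.1$ lie outside $D_{t_2}$. Summing over $k$ and using (8),
$$\mathbb E[\lambda_j-f_{ij};\mathcal H]\lesssim\mathbb E[v_j+d_j^{t_2};\mathcal H]\lesssim e_{ij}.$$

Let $\mathcal F$ be the event, determined by $Z_{-i}$, that $j$ has an unsaturated neighbor other than $i$ when $z_i=2$. On $\mathcal H\cap\mathcal F$, (F2) and (F3) give $f_{ij}\le\lambda_j/2$. Therefore
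$$\lambda_j\Pr[\mathcal E\cap\mathcal F]\lesssim e_{ij}.\tag{9}$$

*Step 2: small $Z_i$.* Let $\mathcal H'=\mathcal E\cap\{\ell/64<Z_i\le\ell/32\}$. On this event $i\in D_{t_1}$. On $\mathcal H'\setminus\mathcal F$, all other neighbors of $j$ are saturated, by (F1). Hence on $\mathcal H'$,
$$\lambda_j\le f_{ij}+v_j+\lambda_j\mathbf 1_{\mathcal F}+\sum_{k\ne i}f_{kj}\mathbf 1\{Z_k\le4\ell\}.$$

By (F1) and (F2), $f_{kj}\mathbf 1_{\mathcal H'}$ is nondecreasing in $Z_k$. So $\mathbb E[f_{kj};\mathcal H',Z_k\le4\ell]\le4\ell\,\mathbb E[f_{kj};\mathcal H']$. Together with (8) and (9), this gives
$$(1-4\ell)\lambda_j\Pr[\mathcal H']-\mathbb E[f_{ij};\mathcal H']\lesssim e_{ij}.\tag{10}$$

*Step 3: summation.* Call $j$ *captive* for $i$ if $\mathbb E[f_{ij};\mathcal H']>\lambda_j\Pr[\mathcal H']/2$. Since $f_i\le\ell/32$ on $\mathcal H'$, the captive types have total rate at most $\ell/16$. For every other neighbor $j$, (10) gives
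$$\Pr[\mathcal E]\lesssim\zeta_j/\lambda_j+\xi_i.\tag{11}$$

Put $x_{ij}=\mathbb E f_{ij}$. Whenever $f_i\ge\ell/4$, the noncaptive types send at least $3\ell/16$ to $i$. Thus $\Pr[R_i\ge\ell/4]\lesssim\sum_{j\text{ noncaptive}}x_{ij}$. Multiply (11) by $x_{ij}$ and sum to get
$$\sum_i\Pr[R_i\le\ell/2]\Pr[R_i\ge\ell/4]\lesssim\sum_{ij}x_{ij}(\zeta_j/\lambda_j+\xi_i)\le\Sigma_{t_1}+\Sigma_{t_2}.$$
The last step uses $\sum_ix_{ij}\le\lambda_j$ and $\sum_jx_{ij}\le1$. The left side is at least $\Pi$, because $pp'\ge p+p'-1$ for $p,p'\in[0,1]$. ∎

*Proof of the main Theorem 2.* Choose $\eta\le\kappa|T|$ and $\varepsilon>0$ as in Lemma 4. Since $R_i$ is independent of $Z_i$,
$$\int_0^1\mathbb E\sum_j\tilde f^t_{ij}\,dt=\int_0^1\!\int_{L_t}\Pr[R_i>s]\min(e^{-s},S(t))\,ds\,dt=\mathbb E\int_{e^{-R_i}}^1c(q)\,dq.$$
The second equality uses $\min(q,S)=qY_q'$ and (C1).

The perturbation integrates to zero unless $R_i\in[\ell/4,\ell/2]$. Also $\mathbb Ef_i=\mathbb E[1-e^{-R_i}]$. The last expression is therefore at least
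$$(\alpha+\varepsilon)\mathbb Ef_i-\eta\Pr[\ell/4\le R_i\le\ell/2].$$
Lemma 6 with $t_2=t_1-\frac12$ gives $\int_0^1\Sigma_t\,dt\ge\kappa|T|\Pi\ge\eta\Pi$. By (7),
$$\int_0^1\mathbb E\,M(\boldsymbol\lambda,\rho_t\mathbf 1_{D_t})\,dt\ge(\alpha+\varepsilon)\,\mathbb E\,M(\boldsymbol\lambda,Z).\tag{12}$$

Now allow type weights. The vectors of type totals of feasible flows form a polymatroid. The greedy algorithm therefore gives
$$M_w(\boldsymbol\lambda,z)=\int_0^\infty M(\boldsymbol\lambda^{>r},z)\,dr,$$
where $\boldsymbol\lambda^{>r}$ retains only the types with $w_j>r$. The curve $S$ does not depend on the instance, so (12) applies for every $r$. By (1), the reward (6) is at least $(\alpha+\varepsilon)\sum_jw_jx_j^*$, where $x^*$ is the expected service vector of OPT.

The expected service vectors of online policies form a bounded convex set. By separation, $(\alpha+\varepsilon)x^*$ is dominated by a point in its closure. Hence some policy has $\mathbb E[X_j]\ge(\alpha+\varepsilon/2)x_j^*$ for every $j$. Take $\varepsilon_0=\varepsilon/2$. ∎

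## 4 Conclusion and future directions

Adaptive sampling improves the best known guarantee for EPORA at every minimum capacity. For large $b$, the optimal loss lies between $0.167/\sqrt b$ and $0.19/\sqrt b$. Its exact leading constant remains open, as does the exact ratio for $b=1$. Combining the quantile draws of Section 2 with the time-varying acceptance of Section 3 may give further gains for small $b$.

## A Proof of Lemma 1

We use two classical tools: comparison for monotone systems and the Cole–Hopf exponential substitution.

**Lemma 7.** *Let $F(t,\cdot)$ be nondecreasing, and let $V_k,W_k$ be absolutely continuous, with $V_0\le W_0$. Suppose that for $1\le k\le b$ we have $V_k(0)\le W_k(0)$ and, almost everywhere,*
$$V_k'\le-F(t,V_k-V_{k-1}),\qquad W_k'\ge-F(t,W_k-W_{k-1}).$$
*Then $V_k\le W_k$ for all $k$.*

*Proof.* Suppose inductively that $V_{k-1}\le W_{k-1}$. Then $(V_k-W_k)'\le0$ almost everywhere on the set where $V_k>W_k$. So this set is empty. ∎

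For $a>0$, define
$$h(x)=\frac{x}{1-e^{-x}},\qquad\Lambda_a(u)=b\,\frac{1-e^{-au}}{1-e^{-a}},\qquad\psi_k(\tau)=\mathbb E\,e^{a(k-\mathrm{Pois}(\tau))^+}.$$
The function $h$ is convex, with $0<h'<1$. We have $\psi_0=1$ and $\psi_k'=\psi_{k-1}-\psi_k$. Hence, if $\tau(0)=0$, the functions $W_k=a^{-1}\ln\psi_k(\tau(t))$ solve
$$W_k'=-\frac{\tau'}{a}\big(1-e^{-a(W_k-W_{k-1})}\big),\qquad W_k(0)=k,\qquad W_0=0.\tag{13}$$
Write $\Delta(u)=\Lambda(u)-bu$.

**Lemma 8.** *If $0<a\le\sqrt{8/b}$, then $\Lambda\ge\Lambda_a$ on $[0,1]$.*

*Proof.* Let $p$ be the Gamma density. Since $(zp(z))'=(b-z)p(z)$, we have $\Delta=Q\,p(Q)$. Thus $\Lambda''=-\Lambda'/\Delta$, while $\Lambda_a''=-a\Lambda_a'$.

For $s=\Lambda_a(u)/b$, Hoeffding's lemma gives
$$e^{-au}=1-s+se^{-a}\le e^{-as+a^2/8}.$$
So $\Lambda_a(u)-bu\le ab/8\le1/a$.

The difference $\Lambda_a-\Lambda$ vanishes at both endpoints. At a positive maximum we would have $\Lambda_a'=\Lambda'>0$ and $\Lambda_a''\le\Lambda''$. This forces $\Delta\ge1/a\ge\Lambda_a-bu$, a contradiction. ∎

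Let $v=u_b$ and $V_k=u_1+\dots+u_k$. Summing (2) gives
$$V_k'=-v\Lambda(u_k/v),\qquad V_b(1)=b(1-\gamma_b).\tag{14}$$

**Proof of (P1).** Take $a=\sqrt{8/b}$. Lemma 8 with parameter $av$ gives
$$v\Lambda(u/v)\ge\frac{b\,h(av)}a(1-e^{-au})\qquad(0\le u\le v).$$
Apply Lemma 7 and (13) with $\tau'=b\,h(av)$. Jensen's inequality gives $\tau(1)\ge b\,h(a\gamma_b)$. Since $\psi_b$ decreases,
$$ab(1-\gamma_b)\le\ln\psi_b\big(b\,h(a\gamma_b)\big).\tag{15}$$

The function $\gamma\mapsto ab(1-\gamma)-\ln\psi_b(b\,h(a\gamma))$ is strictly decreasing, because $0\le-\psi_b'/\psi_b<1$ and $h'<1$. Any $\gamma$ at which it is positive is therefore a lower bound on $\gamma_b$. Using
$$\psi_b(\tau)=1+e^{-\tau}\sum_{n<b}\frac{\tau^n}{n!}\big(e^{a(b-n)}-1\big),$$
we obtain the following values, which prove (P1).

| $b$ | $\gamma$ | $\tau=b\,h(a\gamma)$ | $\psi_b(\tau)$ | $e^{ab(1-\gamma)}$ |
|---|---|---|---|---|
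| 2 | 0.76 | $3.891\ldots$ | $<2.605$ | $>2.611$ |
| 3 | 0.81 | $5.409\ldots$ | $<2.48$ | $>2.53$ |

**Proof of (P2).** Keep $a=\sqrt{8/b}\in(0,2]$. Put $y=ab(1-\gamma_b)$ and $\omega=a/(e^a-1)$. We have
$$\psi_b(\tau)\le1+e^{ab-\tau(1-e^{-a})}.$$
Convexity gives $h(a\gamma_b)\ge h(a)-a(1-\gamma_b)h'(a)$, and $(1-e^{-a})h'(a)=1-\omega$. So (15) implies $e^y\le1+e^{(1-\omega)y}$, that is, $e^{-y}+e^{-\omega y}\ge1$.

Claim (P2) says that $y\le y_0:=1/\sqrt2+a/4$. It suffices to show $e^{-y_0}+e^{-\omega y_0}<1$, or equivalently
$$\omega y_0>\sum_{n\ge1}e^{-ny_0}/n.$$
The left side is log-concave in $a$, since $1/\omega=\int_0^1e^{as}ds$. The right side is log-convex. It is thus enough to check the endpoints $a=0$ and $a=2$. There, $e^{-y_0}+e^{-\omega y_0}$ is below $0.987$ and $0.985$, respectively.

**Proof of (P3).** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By the central limit theorem, $(Q-b)/\sqrt b$ converges pointwise to the upper normal quantile function. It is bounded in $L^2$, so it also converges in $L^1$. Therefore
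$$\Delta(u)/\sqrt b\longrightarrow\varphi(\Phi^{-1}(u))\quad\text{uniformly on }[0,1].\tag{16}$$

The difference $v\Lambda(u/v)-\Lambda(u)$ is nonincreasing in $u\in[0,v]$, so it is at least $-\Delta(v)$. By (14), the functions $\bar V_k=V_k-\int_0^t\Delta(v)$ satisfy
$$\bar V_k'\le-\Lambda(\bar V_k-\bar V_{k-1}),\qquad\bar V_0\le0.$$
Cauchy–Schwarz gives $\Delta(v)\le\sqrt{b(1-v)}$. By Jensen's inequality and (P2),
$$\int_0^1\Delta(v)\,dt\le\sqrt{b(1-\gamma_b)}=O(b^{1/4}).$$

Fix $\delta\in(0,\frac12)$. Let $\sigma'=1/(2\sigma)-1$ with $\sigma(0)=\delta$, so that $\delta\le\sigma<\frac12$. Define
$$G(t,x)=x\Phi(x/\sigma)+\sigma\varphi(x/\sigma),\qquad W_k(t)=\sqrt b\left[G\Big(t,\frac{k-bt}{\sqrt b}\Big)+\delta t\right].$$
Since $G\ge x^+$, we have $W_k(0)\ge k$ and $W_0\ge0$. Also,
$$G_x=\Phi(x/\sigma),\qquad G_{xx}=\varphi(x/\sigma)/\sigma,\qquad G_t=\sigma'\varphi(x/\sigma).$$

The difference $W_k-W_{k-1}$ lies in $[0,1]$ and equals $G_x-G_{xx}/(2\sqrt b)+O_\delta(1/b)$. By (16), uniformly in $k$ and $t$,
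$$W_k'+\Lambda(W_k-W_{k-1})=\sqrt b\,\big[G_t-\tfrac12G_{xx}+\varphi(x/\sigma)+\delta+o(1)\big]=\sqrt b\,[\delta+o(1)].$$
This is positive for large $b$. Lemma 7 then gives
$$b(1-\gamma_b)\le\sqrt b\,\big(\sigma(1)/\sqrt{2\pi}+\delta\big)+O(b^{1/4}).$$

The quantity $-\sigma-\frac12\ln(1-2\sigma)$ has time derivative one. Hence $\sigma(1)\to\sigma_*$ as $\delta\to0$. At $\sigma=0.474$ this quantity exceeds $1.004$, so $\sigma_*<0.474$. ∎

## B Proof of Theorem 3

We use random neighborhoods, as do the unit-capacity constructions of Manshadi et al. (2012) and Chierichetti et al. (2025).

**Example.** Fix $a>0$. Take $n$ agents of capacity $b$, and put $p=1-e^{-a/n}$. For each nonempty $B\subseteq I$, create a type with neighborhood $B$ and rate
$$\frac{nb}{1-e^{-a}}\,p^{|B|}(1-p)^{n-|B|}.$$
The types adjacent to any set of $un$ agents have total rate $n\Lambda_a(u)$.

Let $x_j$ be the expected service of type $j$ in an offline maximum matching. It is positive, since a request of type $j$ may be the only arrival. Make each type a group, with $\mu_j=x_j/\sum_{j'}x_{j'}$.

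Then $\mathrm{OPT}\ge\sum_jx_j/\lambda$, while any policy has value at most $\sum_j\mathbb E[X_j]/\lambda$. So it suffices to compare the total numbers served.

**Lemma 9.** $\displaystyle\liminf_{n\to\infty}\frac1n\sum_jx_j\ge b-\max_{u\in[0,1]}\big(\Lambda(u)-\Lambda_a(u)\big).$

*Proof.* By (1) and max-flow min-cut,
$$\sum_jx_j=\mathbb E\min_{U\subseteq I}\Big[\sum_{i\notin U}Z_i+n\Lambda_a(|U|/n)\Big].$$
By the strong law, the empirical quantile function of the $Z_i$ converges in $L^1$ almost surely. So the sum of the $\lfloor un\rfloor$ largest $Z_i$, divided by $n$, converges to $\Lambda(u)$ uniformly in $u$. Fatou's lemma completes the proof. ∎

**Lemma 10.** *Every online policy satisfies $\frac1n\sum_j\mathbb E[X_j]\le b-a^{-1}\ln\psi_b(b\,h(a))$.*

*Proof.* Let $N_i(t)$ count the assignments to $i$ by time $t$, and put $V_k=\frac1n\sum_i\mathbb E(k-N_i)^+$. Let $U_k$ be the fraction of agents with $N_i<k$, so that $\mathbb EU_k=V_k-V_{k-1}$.

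Only arrivals adjacent to these agents can reduce $\sum_i(k-N_i)^+$, each by at most one. By concavity,
$$V_k'\ge-\mathbb E\Lambda_a(U_k)\ge-\Lambda_a(V_k-V_{k-1}).$$
Lemma 7 and (13) with $\tau'=b\,h(a)$ give $V_b(1)\ge a^{-1}\ln\psi_b(b\,h(a))$. The expected number served per agent is $b-V_b(1)$. ∎

*Proof of Theorem 3.* Set $\beta=1.6$, $a=2\beta/\sqrt b$ and $\tau=b\,h(a)$. Then
$$\tau=b+\beta\sqrt b+O(1),\qquad\tau e^{-a}=\tau-ab=b-\beta\sqrt b+O(1).$$
It follows that
$$\psi_b(\tau)=\Pr[\mathrm{Pois}(\tau)\ge b]+\Pr[\mathrm{Pois}(\tau e^{-a})<b]\longrightarrow2\Phi(\beta).$$
Also, $(\Lambda_a(u)-bu)/\sqrt b\to\beta u(1-u)$ uniformly.

Let $n\to\infty$ and then $b\to\infty$. By (16) and Lemmas 9 and 10, the competitive ratio is at most $1-(C-o(1))/\sqrt b$, where
$$C=\frac{\ln(2\Phi(\beta))}{2\beta}-\sup_x\big[\varphi(x)-\beta\Phi(x)(1-\Phi(x))\big].$$

Since $\Phi(1.6)>0.9452$, the first term exceeds $0.1989$.

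The bracketed function is even, with derivative $\varphi(x)[\beta(2\Phi(x)-1)-x]$. The second factor is concave on $[0,\infty)$ and vanishes at zero. It is positive at $1.27$ and negative at $1.28$, because $\Phi(1.27)=0.89795\ldots$ and $\Phi(1.28)=0.89972\ldots$. So the maximum is attained in $[1.27,1.28]$.

On that interval the derivative has absolute value below $0.004$, and the function's value at $1.28$ is below $0.03151$. The supremum is thus below $0.0316$. Hence $C>0.1673$, which proves the theorem. ∎
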